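\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LT}{\mathcal{L}}
\newcommand{\SP}{\mathcal{SP}}
\newcommand{\lra}{\textsf{LRA*}\xspace}
\newcommand{\lsp}{\textsf{LazySP}\xspace}
\newcommand{\alg}{\texttt{ALG}\xspace}

\title{A Direct Proof of the Edge Optimality of Forward LazySP\\
among Shortest-Path-Tree Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motion planners that search a roadmap spend much of their time checking edges for collision.
Mandalika, Salzman and Srinivasa showed that, when path lengths are distinct, Lazy Receding-Horizon A* (\lra) with infinite lookahead, that is, forward \lsp, checks the fewest edges among algorithms that build a shortest-path tree from the source.
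We prove this by a single comparison of two paths.
The argument needs no induction, no contradiction and no reference to the optimal cost.
It also dispenses with a claim about first collisions on which the original proof rests, and which is false in general.
The same comparison handles edge estimates that are only lower bounds, provided shortest paths stay unique, and replaces the two original monotonicity proofs for \lra with one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sampling-based motion planner reduces its task to a shortest-path query on a graph whose edges may turn out to be in collision.
Evaluating an edge is expensive, so \emph{lazy} algorithms search first and evaluate later.
Forward \lsp~\citep{DS16} repeatedly takes the shortest path to the target that it has not ruled out, and evaluates the first unevaluated edge on it.
\lra~\citep{MSS18} does the same while looking only $\alpha$ unevaluated edges ahead.

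The main theoretical result of \citet{MSS18} is that $\alpha=\infty$ is \emph{edge-optimal}.
If path lengths are distinct, no algorithm that always builds a shortest-path tree from the source, and evaluates only edges leaving vertices of that tree, uses fewer evaluations.
Their proof is brief, but it relies on the claim that such an algorithm finds the \emph{first} collision on every source--target path shorter than the solution.
This claim fails for \lsp itself (Section~\ref{sec:original}).

The key insight here is to let the competitor choose the collision.
Take a path selected by \lsp and cut it before the first collision \emph{that the competitor found}, if any.
The competitor's tree has its own path to the cut point.
Neither algorithm has ruled out the other's path, and each holds its own to be the shortest, so the two paths coincide.
The contributions are as follows.
\begin{enumerate}
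\item We prove edge optimality from the definitions in two short paragraphs (Lemma~\ref{lem:opt}).
The conclusion is an inclusion of edge sets, and problems with no solution are covered.
\item We derive the monotonicity of the \lra selection rule in the lookahead and in a consistent heuristic from one argument, under a condition on tied keys that holds in both of the original results (Lemma~\ref{lem:mono}).
\item We extend edge optimality to estimates that are only lower bounds, assuming that shortest paths are unique whichever edges have been evaluated (Lemma~\ref{lem:loose}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

Postponing edge evaluation is the idea behind Lazy PRM~\citep{BK00} and Lazy Weighted A*~\citep{CPL14}, and \citet{S04} studied shortest paths with costly edge queries in the abstract.
\citet{DS16} introduced \lsp with several edge selectors.
In this paper \lsp always uses the forward one.

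The closest work is \citet{MSS18}, whose results we cite by their arXiv numbering.
Our Lemmas~\ref{lem:correct} and~\ref{lem:opt} and Corollaries~\ref{cor:opt} and~\ref{cor:mono} are essentially their statements.
Later papers use the edge-optimality result, but we know of no different proof of it.
For instance, \citet[Theorem~4.3]{MCSS19} transfer it to a variant of Generalized Lazy Search by simulating \lsp step by step.
\citet{LST21} quote it, and prove correctness of a lazy replanner with non-tight estimates.

We borrow one standard device: an algorithm must also be right on every input that agrees with what it has seen.
It underlies the optimality of A*~\citep{DP85} and the instance optimality of bidirectional Dijkstra~\citep{HHRTT25}.
\citet{HMPSS18} apply it to the path returned by a lazy search, and we apply it to the whole tree.
They also observe that forward \lsp reaches vertices along true shortest paths.

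\section{Problem Formulation}
\label{sec:problem}

A \emph{problem} consists of a finite directed graph $\G$, a source $s$, a target $t\neq s$, known edge lengths $\hat w(e)>0$, and hidden weights $w(e)\in\{\hat w(e),\infty\}$.
An edge with $w(e)=\infty$ is \emph{in collision}, and any other edge is \emph{free}.
An algorithm learns about $w$ only by \emph{evaluating} edges.
Paths are simple and start at $s$, and the \emph{length} of $P$ is $\hat w(P)=\sum_{e\in P}\hat w(e)$.
The task is to find the shortest free path to $t$ or to report that there is none.
As in the original analysis, we assume that distinct paths have distinct lengths.

For a set $S$ of edges, let $\G_S$ be $\G$ without the edges of $S$ that are in collision.
This is what an algorithm that has evaluated $S$ has not ruled out, and it contains every free edge.
We write $P_S(v)$ for the shortest path to $v$ in $\G_S$ and $d_S(v)$ for its length, with $d_S(v)=\infty$ if there is no such path.
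The notation $P\subseteq S$ means that every edge of $P$ is in $S$.

\section{Lazy Receding-Horizon A* (\lra)}
\label{sec:alg}

\lra takes a lookahead $\alpha\in\{1,2,\dots,\infty\}$ and a real-valued heuristic $h$.
Heuristics are consistent throughout: $h(t)=0$ and $h(u)\le\hat w(u,v)+h(v)$ for every edge $(u,v)$.
The \emph{frontier} $F_S$ consists of the vertices $v$ reachable in $\G_S$ such that $v=t$ or $P_S(v)$ has at least $\alpha$ edges outside $S$.

\begin{algorithm}[ht]
\caption{The selection rule of \lra}
\label{alg:lra}
\begin{algorithmic}[1]
\State $S\gets\emptyset$
\While{$F_S\neq\emptyset$}
  \State select $v\in F_S$ with minimal \emph{key} $d_S(v)+h(v)$, and let $P=P_S(v)$
  \If{$P\subseteq S$} \Return $P$ \EndIf
  \State evaluate the first edge of $P$ outside $S$ and add it to $S$
\EndWhile
\State \Return failure
\end{algorithmic}
\end{algorithm}

For $\alpha=\infty$ only $t$ can be selected, and Algorithm~\ref{alg:lra} is \lsp.
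The original proof of edge optimality starts from this same description.
For finite $\alpha$ it follows the view of \lra taken by \citet{MCSS19}, and Appendix~\ref{app:alg} relates it to the original frontier queue.

\section{Correctness and Optimality}
\label{sec:props}

We state correctness first, then edge optimality and monotonicity, and then discuss the assumptions.
The proofs of the lemmas are collected in Appendix~\ref{app:proofs}.

\subsection{Correctness}

The family $\SP$ of \citet{MSS18} consists of the algorithms that build a shortest-path tree from $s$ and evaluate edges only from its vertices.
Only the final tree matters to us.
We say that an algorithm is in $\SP$ if, on every problem, it halts with a tree $\T$ of evaluated edges, rooted at $s$, such that
\begin{itemize}
\item[(S1)] the path in $\T$ to each of its vertices is the shortest free path to that vertex;
\item[(S2)] every evaluated edge starts at a vertex of $\T$;
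\item[(S3)] $t\in\T$ if there is a free path to $t$.
\end{itemize}
Asking that tree edges be evaluated is no restriction, since an unevaluated edge could be in collision.
Randomized algorithms that always meet these conditions are covered by fixing their random choices.

\begin{restatable}{lem}{lemCorrect}
\label{lem:correct}
For every $\alpha$ and $h$, \lra is in $\SP$, and its tree consists of the edges it finds free.
It returns the shortest free path to $t$ whenever one exists.
\end{restatable}

\subsection{Edge Optimality}

A member of $\SP$ is \emph{edge-optimal} if there is no problem on which another member evaluates fewer edges.
The next lemma is the main result.

\begin{restatable}{lem}{lemOpt}
\label{lem:opt}
On every problem of Section~\ref{sec:problem}, each edge evaluated by \lsp is evaluated by every algorithm in $\SP$.
\end{restatable}

\begin{cor}[{\citealp[Lemma~2]{MSS18}}]
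\label{cor:opt}
On the problems of Section~\ref{sec:problem}, \lra with $\alpha=\infty$, that is, \lsp, is edge-optimal.
\end{cor}

Taking a second run of \lra as the competitor gives monotonicity.

\begin{restatable}{lem}{lemMono}
\label{lem:mono}
On a problem of Section~\ref{sec:problem}, let $E_i$ be the set of edges evaluated by a run of Algorithm~\ref{alg:lra} with lookahead $\alpha_i$ and heuristic $h_i$, where $\alpha_1\ge\alpha_2$ and $h_1\ge h_2$.
Suppose that $h_1(v)>h_2(v)$ for all $v\ne t$, or that the first run resolves tied keys in favor of $t$.
Then $E_1\subseteq E_2$.
\end{restatable}

With $h=0$ keys are never tied, so both original monotonicity results are special cases.

\begin{cor}[{\citealp[Lemmas~3 and~4]{MSS18}}]
\label{cor:mono}
We have $E_1\subseteq E_2$ if $\alpha_1=\alpha_2$ and $h_1(v)>h_2(v)$ for all $v\neq t$, and also if $\alpha_1>\alpha_2$ and $h_1=h_2=0$.
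\end{cor}

\subsection{Discussion---What the original proof relies on}
\label{sec:original}

The original proof supposes that a competitor skips an edge $e$ that \lsp evaluates on a path $P$.
It bounds $\hat w(P)$ by the optimal cost and treats equality and strict inequality separately.
In the strict case it invokes the first-collision claim, which is presented as a consequence of building a shortest-path tree.
It then passes from that collision back to $e$, which implicitly requires the prefix of $P$ to be a path of the competitor's tree.

To test the claim, take vertices $s,a,b,t$ and edges $sb,bt,sa,ab,st$ of lengths $1,2,4,8,16$, with $sa$ and $bt$ in collision.
\lsp evaluates $sb$, $bt$ and $st$, and stops.
The path $(s,a,b,t)$ has length $14<16$, yet its first collision $sa$ is never evaluated.
The claim is true for the paths that \lsp selects.
There, however, it says that the competitor finds every collision that \lsp finds, which is Lemma~\ref{lem:opt} itself for edges in collision.
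Our comparison treats free and colliding edges together, and replaces all of these steps.

One could instead impose the claim as a further condition on competitors.
That only removes competitors, so Lemma~\ref{lem:opt} covers this reading too.
On the other hand, it is not enough for (S1)--(S3) to hold by luck on the problem at hand.
Give the same five edges the lengths $4,8,1,2,16$.
\lsp now evaluates four edges, while the three edges $sb,bt,st$ certify the answer and yield a correct tree.
That tree would have been wrong at $b$ had $sa$ been free.

\subsection{Discussion---Are tight estimates needed?}
\label{sec:loose}

Suppose only that $0<\hat w\le w\le\infty$, and let $w_S$ equal $w$ on $S$ and $\hat w$ elsewhere.
Call the problem \emph{tie-free} if, for every $S$, each vertex at finite $w_S$-distance from $s$ has a unique $w_S$-shortest path.
\lsp now selects the $w_S$-shortest path to $t$, and fails if no such path has finite weight.
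We define $\SP$ by requiring (S1)--(S3) on all tie-free problems, with paths measured by $w$.

\begin{restatable}{lem}{lemLoose}
\label{lem:loose}
For tie-free problems with $\hat w\le w$, \lsp is in $\SP$, and each edge it evaluates is evaluated by every algorithm in $\SP$.
\end{restatable}

\section{Future Work}

\paragraph{Graph operations.}
We have counted only edge evaluations, and have not revisited the time and space bounds of \citet{MSS18}.
It would be useful to have an equally direct account of how rewiring depends on the lookahead.

\paragraph{Searching from both ends.}
Condition (S2) is what supplies the second path in our comparison.
It does not hold for algorithms that also grow a tree from the target, and these need a further idea.

\appendix

\section{Algorithm Description}
\label{app:alg}

This appendix matters only for finite $\alpha$.
\citet{MSS18} keep a lazy tree $\LT$ in $\G_S$, rooted at $s$, whose paths have at most $\alpha$ unevaluated edges.
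Let $g(v)$ be the length of the tree path to $v$.
A queue ordered by $g+h$ holds the vertices whose tree paths have exactly $\alpha$ unevaluated edges, together with $t$ if $t\in\LT$.
We take the specification of their rewiring and extension routines to be that every unqueued $u\in\LT$ is expanded: each edge $(u,v)$ of $\G_S$ has $v\in\LT$ and $g(v)\le g(u)+\hat w(u,v)$.
We do not verify the routines themselves.
The following is the usual argument for A*~\citep{HNR68}.

\begin{lem}
Under this specification, the queue is empty exactly when $F_S$ is.
Otherwise its head $v$ has minimal key in $F_S$, and the tree path to $v$ is $P_S(v)$.
\end{lem}

\begin{proof}
Let $y$ be in $F_S$ or in the queue, and walk along $P_S(y)$.
As long as the vertices passed are unqueued, they are expanded, so the next vertex $z$ has $g(z)=d_S(z)$ and tree path $P_S(z)$.
We therefore meet a queued vertex $z$ with $g(z)=d_S(z)$, at $y$ at the latest.
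So the queue has a head $v$, and by consistency
\[
g(v)+h(v)\le d_S(z)+h(z)\le d_S(y)+h(y).
\]
Taking $y=v$ shows that the tree path to $v$ is $P_S(v)$, so $v\in F_S$.
Letting $y$ range over $F_S$ shows that its key is minimal.
\end{proof}

The original code returns as soon as it finds the last edge of the selected path to $t$ free.
That evaluation changes no key and adds no frontier vertex, so Algorithm~\ref{alg:lra} may select $t$ again and return with the same evaluated set.

\section{Algorithmic Properties: Proofs to Section~\ref{sec:props}}
\label{app:proofs}

Each lemma is restated before its proof.

\lemCorrect*
\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Every iteration returns or evaluates a new edge, so the algorithm halts.
When $(u,v)$ is evaluated, the edges before it on $P$ have all been found free.
If $(u,v)$ is free too, then the prefix of $P$ ending at $v$ is the shortest free path to $v$, because it is shortest in $\G_S$.
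Shortest paths are unique, so the edges found free form a tree satisfying (S1) and (S2).
A returned path lies in this tree, and it ends at $t$ because $\alpha\ge1$.
Failure is returned only if $t$ is unreachable in $\G_S$, which gives (S3).
\end{proof}

\lemOpt*
\begin{proof}[Proof of Lemma~\ref{lem:opt} (edge optimality)]
Let $\alg\in\SP$ halt with evaluated set $Q$ and tree $\T$.
It would have run identically had the collisions it found been the only ones.
By (S1) and (S3) for that problem, $\T$ is a shortest-path tree of $\G_Q$, and it contains $t$ if $t$ is reachable in $\G_Q$.

Suppose \lsp evaluates $e$ on $P=P_S(t)$.
Cut $P$ just before the first edge that \alg found in collision, and let $R$ be the initial part (all of $P$ if there is no such edge).
Then $R$ lies in $\G_Q$ and ends at $t$ or at the start of an edge of $Q$.
By the above and (S2), $\T$ has a path $R'$ with the same end.
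Now $R'$ is shortest in $\G_Q$, which contains $R$, and $R$ is shortest in $\G_S$, which contains the free path $R'$.
Their lengths are thus equal, so $R=R'\subseteq Q$.
No collision precedes $e$ on $P$, so $e$ lies on $R$ or is the edge at the cut, and hence $e\in Q$.
\end{proof}

\lemMono*
\begin{proof}[Proof of Lemma~\ref{lem:mono}]
By Lemma~\ref{lem:correct} we may take the second run as \alg, with $Q=E_2$ and tree $\T$.
Suppose inductively that the first run has evaluated $S\subseteq Q$, and now evaluates $e$ on $P=P_S(v)$.
If $v=t$, or if \alg found a collision on $P$, the preceding proof applies unchanged and gives $e\in Q$.

Otherwise $v\neq t$ and $P$ lies in $\G_Q\subseteq\G_S$, so $P=P_Q(v)$.
As the first run selected $v$,
\[
d_Q(v)+h_2(v)\;\le\; d_S(v)+h_1(v)\;\le\; d_S(t)\;\le\; d_Q(t),
\]
and by hypothesis one of the first two inequalities is strict.
The second run ended by selecting $t$ or with an empty frontier, so $v$ was not in its final frontier.
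Thus $P$ has fewer than $\alpha_2$ edges outside $Q$, but at least $\alpha_1\ge\alpha_2$ outside $S$.
So some edge $f$ of $P$ is in $Q\setminus S$.
The prefix of $P$ before $f$ is shortest in $\G_Q$ and ends in $\T$, so it is a path of $\T$.
Since $e$ equals or precedes $f$, we get $e\in Q$.
\end{proof}

\lemLoose*
\begin{proof}[Proof of Lemma~\ref{lem:loose}]
Since $w_S\le w$, a $w_S$-shortest path contained in $S$ is $w$-shortest, and failure is reported only when there is no solution.
Hence the evaluated prefixes of the selected paths form a tree satisfying (S1)--(S3), and $\lsp\in\SP$.

Let $\alg\in\SP$ halt with evaluated set $Q$ and tree $\T$.
It runs identically on the tie-free problem with weights $w_Q$, so (S1)--(S3) hold for $w_Q$.
Suppose \lsp has evaluated $S$ and now evaluates $e$ on $P$.
Let $R$ be the longest prefix of $P$ with no edge in $Q\setminus S$, so that $w_Q(R)\le w_S(R)<\infty$.
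It ends at $t$ or at the start of an edge of $Q$, so $\T$ has a path $R'$ with the same end.
Since $R$ is $w_S$-shortest and $R'\subseteq Q$,
\[
w_Q(R)\le w_S(R)\le w_S(R')\le w_Q(R').
\]
But $R'$ is the unique $w_Q$-shortest path, so $R=R'\subseteq Q$, and therefore $R\subseteq S$.
As $P\not\subseteq S$, some edge follows $R$ on $P$.
That edge is in $Q\setminus S$, so it is the first edge of $P$ outside $S$, namely $e$.
\end{proof}

\end{document}
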